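# Conductance distribution of a chaotic cavity with an arbitrary voltage probe

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chaotic cavity is coupled to source and drain by ideal point contacts, and to a voltage probe whose $N$ channels have arbitrary transparencies $\Gamma_j$. The distribution of the conductance $G$ is expressed exactly as a Gaussian average with a positive weight, for all channel numbers and for $\beta=1,2,4$. This includes $\beta=1$ with an odd number of current-carrying channels, where a Selberg-type representation was lacking even for equal transparencies. For single-channel contacts and $\beta=1,2$, the crossover to the classical conductance $G_{\rm cl}$ is proved to be monotonic: every moment $\langle|G-G_{\rm cl}|^p\rangle$, $p\ge1$, is nonincreasing in each $\Gamma_j$. At fixed $\prod_j(1-\Gamma_j)$ these moments are smallest for uniform dephasing. For any fixed ideal contacts and $\gamma=\sum_j\Gamma_j\to\infty$, the variable $\gamma(G-G_{\rm cl})$ tends to a combination of three $\chi^2$ variables. The error in smooth averages is $O(1/\gamma)$, uniformly over all probes.

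## I. Introduction

A reservoir that draws no net current can still change the conductance of a small conductor, because it replaces coherent electrons by incoherent ones. Büttiker's voltage probe [1] turns this observation into a model of dephasing. It was applied to a chaotic cavity by Baranger and Mello [2] and by Brouwer and Beenakker [3]. The latter computed the conductance distribution $P(G)$ for single-channel point contacts and symmetry index $\beta=1,2$. Their probe was either one channel with a tunnel barrier or $N$ channels without a barrier. In a later paper [4] they treated uniform dephasing, which is the limit $N\to\infty$ of channels with transparency $\gamma/N$. They also showed that the strongly dephased distribution is not the Gaussian stated in Ref. [3].

More general leads have been studied through their reflection eigenvalues. Vidal and Kanzieper [5] found the joint density for $\beta=2$. Jarosz, Vidal, and Kanzieper [6] wrote it for every $\beta$ as a series over partitions with up to $N$ parts. They reduced the series to a Selberg-type integral under two conditions: the transparencies are equal, and for $\beta=1$ the number $n$ of ideal channels is even. Grabsch [7] took the limit of uniform absorption and listed odd $n$ as an open problem. (For $n=1$ that limit is known from supersymmetry [8].) These papers do not treat the conductance in the presence of a voltage probe.

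Here we allow any voltage lead, and ideal contacts with any numbers $N_1,N_2$ of channels. There are three results.

1. For $\beta=1,2,4$ the distribution of $G$ is given exactly by Eqs. (2.5) and (3.7). A special case solves the problem of odd $n$. For single-channel contacts, $\beta=1$, and $N\ge2$, the eigenvalue density reduces to a triple integral for arbitrary transparencies.
2. For single-channel contacts and $\beta=2$, the average of every convex function of $G$ is nonincreasing in each transparency. For $\beta=1$ this holds for a class of convex functions that includes $-G$ and $|G-\frac12|^p$, $p\ge1$. For multi-channel contacts it holds for the size of the weak-localization correction ($\beta=1$) and for the variance ($\beta=2$). We also find the extremal probes at fixed $\prod_j(1-\Gamma_j)$.
3. For $\beta=1,2,4$ and fixed $N_1,N_2$, all probes with a large total transparency $\gamma$ give the same non-Gaussian law, Eq. (6.1), with an error $O(1/\gamma)$ in smooth averages.

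Section II defines the model and states the published results that we use. The distribution is derived in Sec. III and specialized to single-channel contacts in Sec. IV. Sections V and VI treat the crossover and its end point.

## II. Formulation of the problem

Leads 1 and 2 are ideal and have $N_1$ and $N_2$ channels. Lead 3 is the voltage probe. It has $N$ channels with transparencies $0<\Gamma_j\le1$, collected in a diagonal matrix $\Gamma$. The electrons do not interact and the temperature is zero. We abbreviate

$$
\begin{gathered}
n=N_1+N_2,\qquad \theta=\beta/2,\qquad k=\theta n,\qquad \sigma=\theta(n+N-1)+1,\\
\gamma=\sum_j\Gamma_j,\qquad Q(x)=\prod_j(1+\Gamma_jx).
\end{gathered}\tag{2.1}
$$

For $\beta=4$, each Kramers pair of eigenvalues is counted once in traces and determinants.

Let $T_{il}$ and $R_{ii}$ be the total transmission and reflection probabilities between the leads. If lead 3 draws no current, the conductance in units of $2e^2/h$ is [1,3]

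$$
G=T_{12}+\frac{T_{13}T_{32}}{T_{31}+T_{32}}.\tag{2.2}
$$

Its classical value is $G_{\rm cl}=N_1N_2/n$.

The scattering matrix is distributed according to the Poisson kernel [9],

$$
P(S)\propto(\det\Gamma)^\sigma\,|\det(1-\bar S^\dagger S)|^{-2\sigma},\qquad \bar S=0_n\oplus\sqrt{1-\Gamma}.\tag{2.3}
$$

Equivalently [9], $S$ is obtained by attaching the barrier to a matrix $S_0$ from the circular ensemble. If $S_0$ has blocks $r_0,t_0,t_0',r_0'$, the $n\times n$ block of $S$ belonging to leads 1 and 2 is

$$
r=r_0+t_0'\,z\,(1-r_0'z)^{-1}t_0,\qquad z=\sqrt{1-\Gamma}.\tag{2.4}
$$

By the invariance of the circular ensemble, $r=U\sqrt R\,U'$, with $U$ uniformly distributed in the unitary group and independent of $R={\rm diag}(R_1,\dots,R_n)$. The matrix $U'$ is the transpose of $U$ for $\beta=1$, an independent copy for $\beta=2$, and the dual for $\beta=4$. We write $T_\mu=1-R_\mu$.

Let $P_i$ project onto lead $i$, and put $A=U^\dagger P_1U$ and $B=U'P_2U'^\dagger$. Unitarity gives $T_{13}=\sum_\mu A_{\mu\mu}T_\mu$, $T_{32}=\sum_\mu B_{\mu\mu}T_\mu$, and $T_{31}+T_{32}=\sum_\mu T_\mu$. Hence, as in Ref. [4] for $n=2$,

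$$
\begin{gathered}
G=\sum_{\mu\ne\nu}A_{\mu\nu}B_{\nu\mu}\sqrt{R_\mu R_\nu}+\sum_{\mu,\nu}A_{\mu\mu}K_{\mu\nu}B_{\nu\nu},\\
K_{\mu\nu}=R_\mu\delta_{\mu\nu}+\frac{T_\mu T_\nu}{T_1+\dots+T_n}.
\end{gathered}\tag{2.5}
$$

The matrix $K$ is positive semidefinite and its rows sum to one. The probe enters $P(G)$ only through the distribution of the $T_\mu$.

We need three published facts. They involve the hypergeometric function ${}_2F_1$ of an $N\times N$ matrix, with Jack parameter $1/\theta$. First [6], the $\min(n,N)$ nonzero $T_\mu$ have density

$$
\begin{aligned}
&{\rm const}\times(\det\Gamma)^\sigma\prod_{\mu<\nu}|T_\mu-T_\nu|^\beta\prod_\mu T_\mu^{\theta(|N-n|+1)-1}\\
&\qquad\times\int dO\;{}_2F_1\big(\sigma,\sigma;\sigma-k;(1-\Gamma)O(1-\hat T)O^\dagger\big).
\end{aligned}\tag{2.6}
$$

The constant does not depend on $\Gamma$. The $N\times N$ diagonal matrix $\hat T$ contains the nonzero $T_\mu$, padded with zeros. The matrix $O$ runs over the orthogonal, unitary, or symplectic group for $\beta=1,2,4$, and this average is the function of two matrix arguments used in Ref. [6]. (The group integral behind Eq. (2.6) is Schur orthogonality applied to the Faraut–Korányi expansion [10].)

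Second, Euler's transformation [11] gives

$$
{}_2F_1(\sigma,\sigma;\sigma-k;1-Y)=(\det Y)^{-\sigma-k}\,{}_2F_1(-k,-k;\sigma-k;1-Y).\tag{2.7}
$$

Third [11], consider symmetric functions of the eigenvalues $y_j$ of $Y$ that are analytic at $Y=1$. Up to a constant factor, the last ${}_2F_1$ in Eq. (2.7) is the only such function annihilated by the $N$ operators

$$
\begin{aligned}
\mathcal D_i={}&y_i(1-y_i)\partial_{y_i}^2-[y_i+2k(1-y_i)]\partial_{y_i}-k^2\\
&+\theta\sum_{j\ne i}\frac{y_j}{y_i-y_j}\big[(1-y_i)\partial_{y_i}-(1-y_j)\partial_{y_j}\big].
\end{aligned}\tag{2.8}
$$

This is the hypergeometric system of Muirhead, Yan, and Kaneko, written for the argument $1-Y$ and the third parameter $\sigma-k=\theta(N-1)+1$.

## III. Voltage lead with arbitrary transparencies

We begin by solving Eq. (2.8) with an integral over variables $u_b$ that carry charges $q_b$.

- If $k$ is an integer, we take $u_1,\dots,u_k\in(0,1)$, all of charge $1$.
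- Otherwise $\beta=1$ and $n$ is odd. We then take $u_1,\dots,u_{k+1/2}\in(0,1)$ of charge $1$, and one more variable $u_0\in(-\infty,0)$ of charge $q_0=-\frac12$.

In both cases

$$
\sum_bq_b=k,\qquad (q_b-1)(q_b+\theta)=0.\tag{3.1}
$$

Define a probability density $w$ and a function $\psi$ by

$$
w(u)\propto\prod_{b<b'}|u_b-u_{b'}|^{2q_bq_{b'}/\theta}\prod_b|u_b(1-u_b)|^{q_b(1-\theta)/\theta},\tag{3.2}
$$

$$
\psi(Y)=\int du\,w(u)\,\Pi,\qquad \Pi=\prod_b\prod_{j=1}^N(1-u_by_j)^{q_b}.\tag{3.3}
$$

For integer $k$ this is Kaneko's integral [11]. Weights with two kinds of charges go back to Dotsenko and Fateev, and were used in random-matrix theory by Forrester and Zuk [12]. To see that $w$ is normalizable when $u_0=-s$ is present, note that $\int_0^1u(u+s)^{-2}du\le\ln(1+1/s)$. What remains is at most $\int_0^\infty[s(1+s)]^{-1/2}\ln^{k+1/2}(1+1/s)\,ds$, which is finite.

We show that $\mathcal D_i\psi=0$. Take distinct $y_j\in(0,1)$, write $y=y_i$ and $\partial_b=\partial/\partial u_b$, and put

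$$
\alpha_b=\frac{u_b}{1-u_by},\qquad v_b=(1-u_b)\alpha_b,\qquad D_{bb'}=1-(1-y)(\alpha_b+\alpha_{b'})-y(1-y)\alpha_b\alpha_{b'}.
$$

Direct substitution gives

$$
D_{bb'}=\frac{v_b-v_{b'}}{u_b-u_{b'}}\quad(b\ne b'),\qquad D_{bb}=\partial_bv_b=\frac{1-2u_b+yv_b}{1-u_by},\qquad \frac{yv_b}{1-u_by}=y\alpha_b-y(1-y)\alpha_b^2 .
$$

Since $\partial_y\ln\Pi=-\sum_bq_b\alpha_b$ and $\sum_bq_b=k$, the first line of Eq. (2.8) multiplies $\Pi$ by

$$
-\sum_{b,b'}q_bq_{b'}D_{bb'}+\sum_b\frac{q_byv_b}{1-u_by}.
$$

The second line multiplies it by

$$
\theta\sum_bq_bv_b\sum_{j\neq i}\frac{y_j}{1-u_by_j}=-\theta\sum_bv_b\partial_b\ln\Pi-\theta\sum_b\frac{q_byv_b}{1-u_by}.
$$

From Eq. (3.2) we have

$$
\theta\sum_bv_b\partial_b\ln w=\sum_{b\ne b'}q_bq_{b'}D_{bb'}+(1-\theta)\sum_b\frac{q_b(1-2u_b)}{1-u_by}.
$$

Adding these three expressions and using Eq. (3.1), we obtain

$$
w\,\mathcal D_i\Pi+\theta\sum_b\partial_b(v_bw\Pi)=w\Pi\sum_b\big[\theta+(1-\theta)q_b-q_b^2\big]D_{bb}=0.\tag{3.4}
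$$

Each total derivative is absolutely integrable. Indeed, $v_b/(u_b-u_{b'})$ is bounded if one of the two indices is $0$. The other poles at $u_b=u_{b'}$ are cancelled by $|u_b-u_{b'}|^{4/\beta}$, and all remaining terms are bounded multiples of $w$. Furthermore, $v_bw\Pi$ vanishes at both ends of the range of $u_b$. Integration of Eq. (3.4) therefore gives $\mathcal D_i\psi=0$.

The function $\psi$ is symmetric, and it is analytic for ${\rm Re}\,y_j>0$ because $|1-u_0y_j|\ge1$ there. The uniqueness statement of Sec. II now yields

$$
{}_2F_1(-k,-k;\sigma-k;1-Y)=\psi(Y)/\psi(1),\qquad 0<y_j\le1.\tag{3.5}
$$

Next we remove the group integral from Eq. (2.6). From here on, auxiliary matrices have real, complex, or quaternion entries for $\beta=1,2,4$. Let $t$ be an $N\times n$ matrix distributed uniformly in the ball $t^\dagger t<1$. Then $tt^\dagger=O\hat TO^\dagger$ with uniform $O$, and the eigenvalue density is proportional to the two products in Eq. (2.6). For a bounded symmetric function $F$ of the $T_\mu$, Eqs. (2.6), (2.7), and (3.5) give

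$$
\langle F\rangle={\rm const}\times(\det\Gamma)^\sigma\int_{t^\dagger t<1}dt\,F(t^\dagger t)\,(\det Y)^{-\sigma-k}\psi(Y),\qquad Y=1-(1-\Gamma)(1-tt^\dagger).
$$

We substitute $t=\zeta(1+\zeta^\dagger\zeta)^{-1/2}$, and then $\zeta=\Gamma^{1/2}\eta$. Write $\Delta=\det(1+\zeta^\dagger\zeta)$. The first substitution changes only the singular values, and the eigenvalue density shows that $dt=\Delta^{-\sigma}d\zeta$. The second gives $d\zeta=(\det\Gamma)^kd\eta$. Since $Y=(\Gamma+\zeta\zeta^\dagger)(1+\zeta\zeta^\dagger)^{-1}$,

$$
\det Y=\Delta^{-1}\det\Gamma\,\det(1+\eta^\dagger\eta),\qquad \det(1-uY)=\Delta^{-1}\det\big[1-u\Gamma+(1-u)\zeta\zeta^\dagger\big].
$$

All powers of $\Delta$ and of $\det\Gamma$ cancel. With Sylvester's determinant identity we are left with

$$
\begin{gathered}
\langle F\rangle={\rm const}\times\int du\,w(u)\int d\eta\,\det(1+\eta^\dagger\eta)^{-\sigma-k}\,\rho\,F,\\
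\rho=\prod_b\Big\{Q(-u_b)\det\big[1+(1-u_b)\,\eta^\dagger\Gamma(1-u_b\Gamma)^{-1}\eta\big]\Big\}^{q_b}.
\end{gathered}\tag{3.6}
$$

Each factor of $\Pi$ is at most one, so $\rho=\Delta^k\Pi\le\det(1+\eta^\dagger\eta)^k$. The function $\det(1+\eta^\dagger\eta)^{-\sigma}$ is integrable, its integral being the volume of the ball. We may thus take $F=1$ and let $\Gamma\to0$ under the integral, where $\rho\to1$. This shows that the constant is the one that normalizes $\det(1+\eta^\dagger\eta)^{-\sigma-k}$.

That density has a Gaussian representation. Let $\xi$ be an $N\times n$ matrix with density $\propto e^{-\theta\,{\rm tr}\,\xi^\dagger\xi}$. Let $Z$ be an independent positive $n\times n$ matrix with density $C(\det Z)^ke^{-\theta\,{\rm tr}\,Z}$, where $C$ depends only on $n$ and $\beta$. (This is the ensemble of inverse delay times of Ref. [13].) Then $\eta=\xi Z^{-1/2}$ has density proportional to

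$$
\int_{Z>0}dZ\,(\det Z)^{k+\theta N}e^{-\theta\,{\rm tr}\,Z(1+\eta^\dagger\eta)}\propto\det(1+\eta^\dagger\eta)^{-\sigma-k}.
$$

Substitution into Eq. (3.6) gives our main formula. *For $\beta=1,2,4$, all $n,N\ge1$, and all transparencies,*

$$
\boxed{\;\langle F\rangle=C\int du\,w(u)\int_{Z>0}dZ\,e^{-\theta\,{\rm tr}\,Z}\;{\rm E}_\xi\Big\{F(T)\prod_b\big[Q(-u_b)\det(Z+V_b)\big]^{q_b}\Big\}\;}\tag{3.7}
$$

*where the $T_\mu$ are the eigenvalues of $W(Z+W)^{-1}$, and*

$$
W=\xi^\dagger\Gamma\xi,\qquad V_b=(1-u_b)\,\xi^\dagger\Gamma(1-u_b\Gamma)^{-1}\xi .\tag{3.8}
$$

Together with Eq. (2.5) this determines $P(G)$. The weight is positive. Each channel of the probe contributes one factor to $Q$ and one independent rank-one term to the $n\times n$ matrices $W$ and $V_b$. By the bound on $\rho$, averages of continuous functions are continuous on $0\le\Gamma_j\le1$, and a channel with $\Gamma_j=0$ drops out.

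For $N\ge n$ the matrix $W$ is almost surely invertible, and $X=W^{-1/2}ZW^{-1/2}$ has eigenvalues $x_\mu=R_\mu/T_\mu$. Since $dZ=(\det W)^{k+1-\theta}dX$, its density is

$$
P(X)=C\int du\,w(u)\,{\rm E}_\xi\Big\{(\det W)^{k+1-\theta}e^{-\theta\,{\rm tr}\,XW}\prod_b\big[Q(-u_b)\det(W^{1/2}XW^{1/2}+V_b)\big]^{q_b}\Big\}.\tag{3.9}
$$

If all transparencies have the same value $\Gamma$, then $V_b$ is a multiple of $W$. The average over $\xi$ is a matrix gamma integral, with the result

$$
P(\{x_\mu\})\propto\prod_{\mu<\nu}|x_\mu-x_\nu|^\beta\prod_\mu(1+\Gamma x_\mu)^{-\sigma-k}\int du\,w(u)\prod_b\Big[(1-u_b\Gamma)^N\prod_\mu\Big(x_\mu+\frac{1-u_b}{1-u_b\Gamma}\Big)\Big]^{q_b}.\tag{3.10}
$$

The product over $b$ is at most $\prod_\mu(1+x_\mu)^k$. Dominated convergence therefore applies in the limit $N\to\infty$, $N\Gamma\to\gamma$ of uniform dephasing, and gives

$$
P(\{x_\mu\})\propto\prod_{\mu<\nu}|x_\mu-x_\nu|^\beta\prod_\mu e^{-\theta\gamma x_\mu}\int du\,w(u)\prod_b\Big[e^{-\gamma u_b}\prod_\mu(1+x_\mu-u_b)\Big]^{q_b}.\tag{3.11}
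$$

For integer $k$, Eqs. (3.10) and (3.11) are the results of Refs. [6] and [7]. For $\beta=1$ and odd $n$ they are the representation asked for in Ref. [7], with $(n+3)/2$ integration variables.

## IV. Single-channel point contacts

Let $N_1=N_2=1$ and $\beta=1,2$. The projectors $A$ and $B$ are specified by Bloch vectors $\mathbf m$ and $\mathbf m'$, each uniform on the unit sphere. For $\beta=2$ they are independent. For $\beta=1$ we have $B=1-A^{\rm T}$, so that $\mathbf m'=(-m_x,m_y,-m_z)$. Define

$$
c={\rm tr}\,K-1=\frac{x_1+x_2}{2+x_1+x_2},\qquad d=\sqrt{R_1R_2}.
$$

These satisfy $0\le d\le c\le1$. Equation (2.5) becomes

$$
2G-1=\begin{cases}-c\,m_z^2-d\,(m_x^2-m_y^2)&\text{if }\beta=1,\\[2pt] c\,m_zm_z'+d\,(m_xm_x'+m_ym_y')&\text{if }\beta=2.\end{cases}\tag{4.1}
$$

For $\beta=1$ we integrate over the azimuth of $\mathbf m$. For $\beta=2$ we use that, at fixed $\mathbf m'$, the variable $2G-1$ is uniform on a symmetric interval of half-width $[d^2+(c^2-d^2)m_z'^2]^{1/2}$. Writing $g=2G-1$ and $\Theta$ for the step function, we find

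$$
P(G)=\begin{cases}\displaystyle\frac2\pi\Big\langle\int_0^1dm\;{\rm Re}\,\big[d^2(1-m^2)^2-(g+cm^2)^2\big]^{-1/2}\Big\rangle&\text{if }\beta=1,\\[10pt]\displaystyle\Big\langle\Theta(c-|g|)\,\frac{{\rm arcosh}(c/d)-{\rm arcosh}\max(1,|g|/d)}{\sqrt{c^2-d^2}}\Big\rangle&\text{if }\beta=2.\end{cases}\tag{4.2}
$$

The remaining average is over the two reflection eigenvalues. For $\beta=2$ their density is a ratio of determinants [5,6]. For $\beta=1$ and $N\ge2$ we obtain it from Eq. (3.9). There is a single variable $u$, with $w=6u(1-u)$, and $C=1/(24\pi)$.

We may replace $\det(W^{1/2}XW^{1/2}+V)$ by $\det(XW+V)$. With either determinant the average over $\xi$ is invariant under orthogonal conjugation of $X$, so we can first average over such conjugations at fixed $\xi$. In the eigenbasis of $W$ the two determinants differ by a term linear in $X_{12}$. This term averages to zero, because ${\rm tr}\,XW$ does not contain $X_{12}$.

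For a positive symmetric $2\times2$ matrix $\Omega$, the weight $e^{-{\rm tr}\,\Omega W/2}$ leaves the rows of $\xi$ independent, with covariances $(1+\Gamma_j\Omega)^{-1}$. The matrix $XW+V$ is a sum of rank-one terms, one for each row, so its determinant contains only products of different rows. Hence

$$
\begin{gathered}
\Xi(\Omega)\equiv{\rm E}_\xi\big\{e^{-{\rm tr}\,\Omega W/2}\det(XW+V)\big\}=\frac{\det\sum_jH_j-\sum_j\det H_j}{\prod_j\det(1+\Gamma_j\Omega)^{1/2}},\\
H_j=\Gamma_j\Big(X+\frac{1-u}{1-u\Gamma_j}\Big)(1+\Gamma_j\Omega)^{-1}.
\end{gathered}\tag{4.3}
$$

The operator $\mathcal L=4\partial_{\Omega_{11}}\partial_{\Omega_{22}}-\partial^2_{\Omega_{12}}$ inserts a factor $\det W$ into this average. Moreover,

$$
(\det W)^{3/2}=\frac{(\det W)^2}{2\pi}\int_{\mathbb R^2}d^2p\,e^{-p^{\rm T}Wp/2}.
$$

Passing from $X$ to its unordered eigenvalues supplies a factor $\frac\pi2|x_1-x_2|$. With $X={\rm diag}(x_1,x_2)$, the result for arbitrary transparencies is

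$$
P(x_1,x_2)=\frac{|x_1-x_2|}{16\pi}\int_0^1du\,u(1-u)\,Q(-u)\int_{\mathbb R^2}d^2p\;(\mathcal L^2\Xi)(X+pp^{\rm T}).\tag{4.4}
$$

This is a triple integral of an algebraic function, whatever the value of $N$.

For uniform dephasing, Eq. (3.11) gives the simpler form

$$
P(x_1,x_2)=\tfrac18\gamma^5|x_1-x_2|\,e^{-\gamma(x_1+x_2)/2}\int_0^1du\,u(1-u)e^{-\gamma u}(1+x_1-u)(1+x_2-u).
$$

Carrying out the integral reproduces the $\beta=1$ density of Ref. [4].

## V. Opening the voltage lead

We now ask how averages change when one transparency is raised. In this section $\beta=1,2$. The convenient variables are

$$
\ell_j=-\ln(1-\Gamma_j),\qquad \Lambda=\sum_j\ell_j .
$$

By the Moldauer–Simonius relation [14], $\Lambda$ measures the mean resonance width due to the probe.

Call a continuous symmetric function $F(R_1,\dots,R_n)$ on $[0,1]^n$ *admissible* if it is convex and nondecreasing in the variables $\ln R_\mu$. We show that $h(\ell)=\langle F\rangle$ is then convex and nonincreasing in the $\ell_j$. It suffices to treat $F((1-\epsilon)R)$ and let $\epsilon\to0$, so we may assume that $F$ has a supporting plane at every point with $0<R_\mu\le1$.

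Fix $\ell\in(0,\infty)^N$ and a real vector $e$. In Eq. (2.4) put

$$
z_j=\exp[-\tfrac12(\ell_j+\omega e_j)],
$$

with $\omega$ in a small complex disc. Then $\|z\|<1$, and $r(\omega)$ is a contraction that depends holomorphically on $\omega$. Order the eigenvalues of $r^\dagger r$ as $R_1\ge\dots\ge R_n$. Each partial sum $\sum_{\mu\le m}\ln R_\mu(\omega)$ is twice the logarithm of the norm of the $m$th exterior power of $r(\omega)$. It is therefore subharmonic, a standard property of holomorphic matrix functions.

By Eq. (3.7), $r(0)$ is almost surely invertible. A supporting plane at that point gives

$$
F(R(\omega))\ge F(R(0))+\sum_\mu s_\mu\big[\ln R_\mu(\omega)-\ln R_\mu(0)\big],\qquad s_1\ge\dots\ge s_n\ge0 .\tag{5.1}
$$

The slopes are nonnegative because $F$ is nondecreasing. They may be ordered by the symmetry of $F$ and the rearrangement inequality. The right-hand side is thus a constant plus a nonnegative combination of subharmonic partial sums. It follows that the mean of $F(R(\omega))$ over a circle about $\omega=0$ is at least $F(R(0))$.

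We average this inequality over $S_0$. The phases of the $z_j$ can be absorbed into $S_0$ without changing its distribution, so for small $a>0$

$$
h(\ell)\le\int_0^{2\pi}\frac{d\phi}{2\pi}\,h(\ell+a\,e\cos\phi).\tag{5.2}
$$

Thus $h(\ell+e\,{\rm Re}\,\omega)$ is a continuous subharmonic function of $\omega$ that depends only on ${\rm Re}\,\omega$. Hence $h$ is convex. It is also bounded, and a bounded convex function on a half-line is nonincreasing. So $h$ is nonincreasing in each $\ell_j$. Continuity extends this to $\Gamma_j=0$ and $1$, and thereby to the addition of new channels.

Since $h$ is symmetric and convex, its maximum at fixed $\Lambda<\infty$ is attained at $(\Lambda,0,\dots,0)$. Adding closed channels and then equalizing the $\ell_j$ cannot increase it. We conclude that *for admissible $F$, the average $\langle F\rangle$ is nonincreasing in every $\Gamma_j$, and*

$$
\langle F\rangle_{\text{uniform dephasing},\ \gamma=\Lambda}\;\le\;\langle F\rangle\;\le\;\langle F\rangle_{N=1,\ \Gamma=1-e^{-\Lambda}}.\tag{5.3}
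$$

The upper bound is attained and the lower bound is approached as $N\to\infty$, so both are sharp.

To apply this to the conductance, observe that for every real vector $f$

$$
f^{\rm T}Kf=\max_{a\in\mathbb R}\sum_\mu\big[f_\mu^2-(1-R_\mu)(f_\mu-a)^2\big].\tag{5.4}
$$

This is a maximum of convex nondecreasing functions of the $\ln R_\mu$. Therefore ${\rm tr}\,K$ is admissible. So is ${\rm tr}\,K^2=\max_{J\ge0}(2\,{\rm tr}\,JK-{\rm tr}\,J^2)$, where $J$ runs over real positive semidefinite matrices. For $n=2$, both $c$ and $d$ are admissible.

Consider first $N_1=N_2=1$. Let $\varphi$ be convex and continuous on $[0,1]$, and let $\Phi(c,d)$ be the average of $\varphi(G)$ over the Bloch vectors in Eq. (4.1). The function $\Phi$ is convex on $[-1,1]^2$. It is even in $d$, and hence nondecreasing for $d\ge0$. For $\beta=2$ it is also even in $c$.

For $\beta=1$, the even part $\Phi(c,d)+\Phi(-c,d)$ is nondecreasing for $c\ge0$ by convexity. The odd part $\Phi(c,d)-\Phi(-c,d)$ is the angular average of $\varphi(G)-\varphi(1-G)$. Since $G$ is nonincreasing in $c$, this part is nondecreasing in $c$ whenever $\varphi(G)-\varphi(1-G)$ is nonincreasing in $G$.

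In these cases $\Phi$ is a convex nondecreasing function of two admissible functions, and is itself admissible. We have proved the following.

*For single-channel contacts, $\langle\varphi(G)\rangle$ is nonincreasing in every $\Gamma_j$ and obeys the bounds (5.3),*

- *if $\beta=2$ and $\varphi$ is any continuous convex function;*
- *if $\beta=1$, $\varphi$ is continuous and convex, and $\varphi(G)-\varphi(1-G)$ is nonincreasing.*

Both classes contain $|G-\frac12|^p$ for all $p\ge1$.

For multi-channel contacts we compute the lowest moments from Eq. (2.5). The traceless parts of $A$ and $B$ have zero mean and isotropic covariance, with variance $\kappa=N_1N_2/[n(n^2-1)]$ in each direction. Because the rows of $K$ sum to one, $G-G_{\rm cl}$ is a bilinear form in these traceless parts. Its eigenvalues are the numbers $\sqrt{R_\mu R_\nu}$, $\mu\ne\nu$, and the eigenvalues of $K$ on the complement of $(1,\dots,1)$.

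For $\beta=2$ the matrices $A$ and $B$ are independent. For $\beta=1$ we use $B=1-A^{\rm T}$ and $\langle A_{\mu\nu}^2\rangle=0$ for $\mu\neq\nu$. The result is

$$
G_{\rm cl}-\langle G\rangle=\kappa\,\langle{\rm tr}\,K-1\rangle\qquad(\beta=1),\tag{5.5}
$$

$$
{\rm var}\,G=\kappa^2\Big\langle{\rm tr}\,K^2-1+\sum_{\mu\ne\nu}R_\mu R_\nu\Big\rangle\qquad(\beta=2).\tag{5.6}
$$

The functions being averaged are admissible. *For all $N_1,N_2$, the quantities (5.5) and (5.6) are nonincreasing in every $\Gamma_j$ and obey the bounds (5.3).*

For $N=1$ only one $T_\mu$ is nonzero, so $K=1$. Equation (5.5) then shows why a single-channel probe leaves $\langle G\rangle$ unchanged, as found in Ref. [3] for $n=2$.

## VI. Strongly coupled voltage lead

We return to $\beta=1,2,4$ and keep $N_1,N_2$ fixed. With three independent $\chi^2$ variables, labeled by their numbers of degrees of freedom, define

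$$
\mathcal G=\frac{N_1N_2\,\chi^2_{2\beta N_1N_2}-N_2^2\,\chi^2_{\nu_1}-N_1^2\,\chi^2_{\nu_2}}{\beta n^2},\qquad \nu_i=N_i(\beta N_i+2-\beta).\tag{6.1}
$$

We will show that, *for every continuously differentiable $\varphi$ with polynomially bounded derivative,*

$$
\big\langle\varphi\big(\gamma(G-G_{\rm cl})\big)\big\rangle={\rm E}\,\varphi(\mathcal G)+O(1/\gamma).\tag{6.2}
$$

*The implied constant depends on $\varphi,\beta,N_1,N_2$, but not on $N$ or the $\Gamma_j$.* All estimates below are uniform in the same sense. Since $G$ is bounded, we may assume $\gamma\ge4$. Let $F$ be the average of $\varphi(\gamma(G-G_{\rm cl}))$ over $U$ and $U'$.

We first eliminate the $u_b$ from Eq. (3.7). For $b\ge1$ we have $(1-u_b)W\le V_b\le W$, while $W\le V_0\le(1-u_0)W$. In view of the signs of the charges,

$$
1-n\sum_b|u_b|\le\prod_b(1-u_b)^{nq_b}\le\frac{\prod_b\det(Z+V_b)^{q_b}}{\det(Z+W)^k}\le1 .\tag{6.3}
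$$

We also have $Q(-u_b)\le e^{-\gamma u_b}$ for $b\ge1$, and

$$
Q(-u_0)^{-1/2}\le(1+|u_0|)^{-\gamma/2}\le(1+\gamma|u_0|/4)^{-2}.
$$

Without its factors $|1-u_b|$, the measure $w\,du$ is homogeneous of degree $k^2/\theta=nk$, by Eq. (3.1). Those factors are bounded, except near $u_b=1$ for $\beta=4$, and the region where some $u_b>\frac12$ contributes only $O(e^{-\gamma/2})$. Rescaling $u\to u/\gamma$ therefore gives

$$
\int du\,w(u)\prod_bQ(-u_b)^{q_b}\sum_b|u_b|=O(\gamma^{-nk-1}).\tag{6.4}
$$

The rescaled integral converges at $u_0=0$ by the logarithmic estimate below Eq. (3.3).

Equations (3.7), (6.3), and (6.4) imply

$$
\langle F\rangle=a\,\mathcal M[F]+O(1/\gamma)\,\mathcal M[|F|],\qquad
\mathcal M[F]=\frac{\int dZ\,e^{-\theta\,{\rm tr}\,Z}\,{\rm E}_\xi\{F\det[(Z+W)/\gamma]^k\}}{\int dZ\,e^{-\theta\,{\rm tr}\,Z}},\tag{6.5}
$$

where the number $a$ does not depend on $F$.

Next we use the concentration of $W$. The matrix $\delta=W/\gamma-1$ has zero mean. Its entries have cumulants $O(\gamma^{1-m})$ of order $m\ge2$, because $\sum_j\Gamma_j^m\le\gamma$. Hence ${\rm E}\|\delta\|^m=O(\gamma^{-m/2})$ for every $m$. Since $F$ is bounded by a power of $\gamma$, the Cauchy–Schwarz inequality shows that the event $\|\delta\|>\frac12$ contributes less than any power of $1/\gamma$ to $\mathcal M[|F|]$.

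For $\|\delta\|\le\frac12$ we substitute $Z=(1+\delta)^{1/2}\tilde X(1+\delta)^{1/2}$. The matrix $\tilde X$ has eigenvalues $\gamma x_\mu$, so $F$ is a function of $\tilde X$ alone. The weight of $\tilde X$ in $\mathcal M$ is

$$
\begin{aligned}
&\det(1+\delta)^{2k+1-\theta}\det(1+\tilde X/\gamma)^k\,e^{-\theta\,{\rm tr}\,\tilde X(1+\delta)}\\
&\quad=e^{-\theta\,{\rm tr}\,\tilde X}\big[1+(2k+1-\theta)\,{\rm tr}\,\delta-\theta\,{\rm tr}\,\tilde X\delta\big]+O\big((\|\delta\|^2+\gamma^{-1})\,e^{-\theta\,{\rm tr}\,\tilde X/4}\big),
\end{aligned}\tag{6.6}
$$

by Taylor's theorem. The terms linear in $\delta$ average to zero, up to the negligible event just removed. After the average over $\xi$, the weight is $e^{-\theta\,{\rm tr}\,\tilde X}+O(\gamma^{-1}e^{-\theta\,{\rm tr}\,\tilde X/4})$.

It remains to expand the conductance. By unitarity,

$$
G=T_{12}+\frac{(N_1-R_{11}-T_{12})(N_2-R_{22}-T_{12})}{n-{\rm tr}\,rr^\dagger},
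$$

and therefore

$$
G-G_{\rm cl}=\mathcal Q(r)+O\big(({\rm tr}\,rr^\dagger)^2\big),\qquad \mathcal Q(r)=\frac{N_1N_2(T_{12}+T_{21})-N_2^2R_{11}-N_1^2R_{22}}{n^2}.\tag{6.7}
$$

This is a Taylor expansion for ${\rm tr}\,rr^\dagger\le1$, and it holds elsewhere because $G$ and $\mathcal Q$ are bounded.

Put $\tilde r=U\,{\rm diag}(\sqrt{\gamma x_\mu})\,U'$. From $0\le\sqrt{x_\mu}-\sqrt{R_\mu}\le x_\mu^{3/2}$ we get

$$
\gamma(G-G_{\rm cl})=\mathcal Q(\tilde r)+O\big(({\rm tr}\,\tilde X)^2/\gamma\big).
$$

Both $\gamma(G-G_{\rm cl})$ and $\mathcal Q(\tilde r)$ are $O({\rm tr}\,\tilde X)$. It follows that $\mathcal M[|F|]=O(1)$ and

$$
\mathcal M[F]={\rm E}\,\varphi(\mathcal Q(\tilde r))+O(1/\gamma),
$$

where now $\tilde X$ has density $\propto e^{-\theta\,{\rm tr}\,\tilde X}$. The choice $\varphi=1$ in Eq. (6.5) shows that $a=1+O(1/\gamma)$.

The flat measure on complex symmetric, unrestricted, or self-dual matrices induces the measure $\prod_{\mu<\nu}|R_\mu-R_\nu|^\beta\prod_\mu dR_\mu$ on the squared singular values. Hence $\tilde r$ is a Gaussian matrix of the appropriate symmetry, with density $\propto\exp(-\frac12\beta\,{\rm tr}\,\tilde r\tilde r^\dagger)$. This is the ensemble that Kogan, Mello, and Liqun [15] proposed for absorbing cavities on grounds of maximum entropy.

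The two diagonal blocks of $\tilde r$ and its off-diagonal part are independent, with real dimensions $\nu_1$, $\nu_2$, and $2\beta N_1N_2$. Their squared norms, multiplied by $\beta$, are the three $\chi^2$ variables of Eq. (6.1). Thus $\mathcal Q(\tilde r)$ is distributed as $\mathcal G$, which proves Eq. (6.2).

In particular, for every voltage lead,

$$
\langle G\rangle=\frac{N_1N_2}{n}\Big[1+\frac{1-2/\beta}{\gamma}\Big]+O(\gamma^{-2}),\tag{6.8}
$$

$$
{\rm var}\,G=\frac{2N_1N_2}{\beta n^2\gamma^2}\Big[N_1N_2+\Big(\frac2\beta-1\Big)\frac{N_1^3+N_2^3}{n^2}\Big]+O(\gamma^{-3}).\tag{6.9}
$$

For $N_1=N_2=1$ the leading variance is $\frac34\gamma^{-2}$, $\frac14\gamma^{-2}$, and $\frac3{32}\gamma^{-2}$ for $\beta=1,2,4$. The first two values agree with Refs. [2,3] for an ideal probe. In those two cases Eq. (6.1) is also the law found in Ref. [4] for ideal and uniform probes. The fourth cumulant of $\mathcal G$ is positive, so the limit is non-Gaussian for all finite $N_1$ and $N_2$.

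## VII. Conclusion

For ideal source and drain contacts, we have obtained the conductance distribution with an arbitrary voltage lead, for all channel numbers and all three symmetry classes. A single additional integration variable, of charge $-\frac12$, removes the restriction to even $n$ in the presence of time-reversal symmetry. Equation (3.11) applies equally to the reflection eigenvalues of a uniformly absorbing cavity.

For single-channel contacts and $\beta=1,2$, raising a transparency never increases a moment $\langle|G-\frac12|^p\rangle$ with $p\ge1$. At a given $\Lambda$, uniform dephasing suppresses these moments most and a single channel suppresses them least. For fixed contacts and strong coupling, the probe enters the leading-order distribution only through $\gamma$.

Some questions about the crossover remain open. We have not proved monotonicity for $\beta=4$, for the variance at $\beta=1$, or for general convex functions with multi-channel contacts. Also, Eq. (5.3) compares probes at equal $\Lambda$. It does not settle the comparison at equal $\gamma$, for which Ref. [4] gives numerical results.
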